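# Long-term Causal Inference under Markov Latent Confounding: One Angle Determines the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A short experiment reveals the confounding bias of an observational study for $T$ periods, but a long-term effect depends on the bias at a later time $H$. Chen et al. [1] bridge this gap by assuming that the bias is multiplied in each period by a function of the recorded covariates. We determine what can be learned when the latent confounder is instead a Markov process whose law and speed differ between units in an unrecorded way. Every family of such dynamics falls into one of three cases. If the confounder never moves, the minimax rate is $n^{-1/2}$. Otherwise the family has an angle $\vartheta\in[0,\pi/2]$. If $\vartheta=0$, no estimator is uniformly consistent even one period after the experiment ends. If $\vartheta>0$ and $T\gg\log n$, the minimax rate is
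$$n^{-\frac1\pi\arcsin\left((T/H)^{\pi/(2\vartheta)}\right)+o(1)} .$$
One estimator attains these exponents without knowing the family. Confounders with $K$ states have angle $\pi/K$, and for them consistent estimation is possible exactly when $H=o(T\min\{T,\log n\}^{2/K})$. For heterogeneous effects, we find the exact fraction $T/H$ above which a short experiment achieves the rate of an experiment run to time $H$.

## 1 Introduction

Decisions in medicine, education and online services depend on outcomes that arrive after most experiments have ended [2, 3]. Observational records contain these outcomes, but they are confounded. An experiment can measure the confounding while it lasts. This raises the question we study: how far beyond its end does an experiment remain informative, and at what rate?

Existing methods answer by assuming an exact link between the short and the long term. Ghassami et al. [4] assume Conditional Additive Equi-Confounding Bias (CAECB), under which the two biases are equal. Chen et al. [1] treat the bias as a sequence $\omega_t$ with its own dynamics. Their Functional CAECB (FCAECB) assumption gives $\omega_{t+1}(x)=f(x)\omega_t(x)$. They study how the error depends on the duration and the horizon, and they leave open how to extrapolate under more general dynamics.

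Such links are fragile. Consider a disease whose unrecorded activity switches between remission and relapse, and suppose that activity at baseline influences treatment. FCAECB holds if the switching rates are functions of the recorded covariates. If they also depend on an unrecorded trait, the bias becomes a signed mixture of geometric sequences, and it need not satisfy a recursion of any order. With three disease states it can also oscillate.

In this paper, we let the analyst specify any family of Markov generators for the latent confounder. Each unit may follow its own member of the family at its own speed. Our contributions are as follows.

- **Classification of Markov assumptions.** One angle determines the minimax exponent for every family (Theorem 4.6). The lower bound holds even when the observational distribution is known exactly.
- **The horizon of an experiment.** For confounders with $K$ states, we give a necessary and sufficient condition on $(n,T,H)$ for consistent estimation (Theorem 4.7). No stationarity, mixing, rank or completeness condition is needed.
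- **An estimator for all families.** One procedure attains the optimal exponent without being told the family (Theorem 5.4).
- **When a short experiment suffices.** For heterogeneous effects, extrapolation costs nothing in rate above an explicit threshold on $T/H$, and costs a power of $n$ below it (Theorem 5.6).

## 2 Related Work

**Long-term causal inference.** One line of work identifies long-term effects through conditional independence. It includes surrogacy [2], latent unconfoundedness [5], and proxy methods that rely on completeness [6, 7]. Obradović [8] shows that combining the two samples cannot replace modeling assumptions. Another line restricts the evolution over time, either of an observed Markov state [9] or of the confounding bias [1, 4]. The closest work is [1], whose data structure and question we adopt. In its error bound the horizon enters as a multiplicative factor. We show that once persistence is heterogeneous, the horizon changes the exponent, and we determine that exponent.

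**Extrapolation of analytic functions.** Harmonic measure governs the stability of analytic continuation [10, 11]. Demanet and Townsend [12] treat equally spaced samples. Brown and Grabovsky [13] prove that a completely monotone function known to precision $\epsilon$ on $[0,1]$ is determined at $x>1$ to precision $\epsilon^{(2/\pi)\arcsin(1/x)+o(1)}$. The arcsine exponent for real exponentials, which is our case $\vartheta=\pi/2$, is therefore theirs. What we add is that every Markov family reduces to a single sector, and that the resulting deterministic obstruction persists when individual trajectories and the whole observational law are available.

**Tools.** We use the modulus-of-continuity approach to linear functionals [14], Lepski's method [15], and the theory of analytic semigroups [16]. The sector containing the eigenvalues of a $K$-state generator goes back to Dmitriev and Dynkin [17], and its link to cycles to Kellogg and Stephens [18].

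## 3 Preliminaries

### 3.1 Notations, Problem Definition, Basic Assumptions

Let $A\in\{0,1\}$ be the treatment, $X$ the covariates, and $W$ a latent baseline variable with values in an arbitrary space. Let $G\in\{E,O\}$ indicate the experimental or observational source. The potential outcome at time $t$ is $S_t(a)$. The short-term outcomes are $S_1,\dots,S_T$, and the long-term outcome is $Y=S_H$, where $H=T+\mu$ and $\mu\ge1$. Write $\mathcal T=\{1,\dots,T,H\}$ and $S(a)=(S_t(a))_{t\in\mathcal T}$.

We observe $n\ge2$ independent experimental records $(X,A,S_1,\dots,S_T)$ and $n_o\ge n$ independent observational records, which also contain $Y$. All results allow $n_o=\infty$, meaning that the observational law is known. Define
$$\mu_t^G(a,x)=\mathbb E[S_t\mid A=a,X=x,G],\qquad \Delta_t^G(x)=\mu_t^G(1,x)-\mu_t^G(0,x).$$
The *confounding bias* is $\omega_t=\Delta_t^E-\Delta_t^O$. We write $\Sigma_\phi=\{z\ne0:|\arg z|<\phi\}$. The positive constants $c,C$ may change from line to line.

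**Task.** Estimate $\tau(x)=\mathbb E[Y(1)-Y(0)\mid X=x]$.

**Assumption 3.1 (Consistency and boundedness).** $S_t=S_t(A)$ and $|S_t(a)|\le1$.

**Assumption 3.2 (Positivity).** $P(A=a\mid X,G)\ge p_0$ for a fixed $p_0\in(0,1/2]$.

**Assumption 3.3 (Observational data).** $A\perp S(a)\mid X,W,G=O$.

**Assumption 3.4 (Experimental data).** $A\perp (W,S(a))\mid X,G=E$.

**Assumption 3.5 (Data combination).** $G\perp (W,S(a))\mid X$.

These assumptions hold throughout. They imply
$$\tau(x)=\Delta_H^O(x)+\omega_H(x). \tag{1}$$
The data identify $\Delta^O_H$ and $\omega_1,\dots,\omega_T$. The remaining problem is to recover $\omega_H$.

### 3.2 CAECB and FCAECB Assumptions

CAECB [4] yields $\omega_H=\omega_T$, and FCAECB [1] yields $\omega_H=f^\mu\omega_T$. Both restrict only conditional means, and neither restricts how the treatment effect changes over time. Our model keeps these two features.

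## 4 Long-term Inference under Markov Confounding

Let $\mathcal Q$ be a nonempty family of generators of Markov (Feller) semigroups on compact metric spaces. The space may vary within the family. Rate matrices of finite chains are the main example. Generators act on complex continuous functions with the supremum norm.

**Assumption 4.1 (Markov confounding in $\mathcal Q$).** For each $a$, given $(X,W)$, a latent process $U(a)$ is Markov with generator $\lambda Q$ and initial state $u$, and
$$\mathbb E[S_t(a)\mid X,W,U(a)]=m_t(a,X)+g(U_t(a)),\qquad t\in\mathcal T .$$
The generator $Q\in\mathcal Q$, the speed $\lambda>0$, the state $u$, and the real continuous function $g$ with $\|g\|\le1$ are unknown measurable functions of $(a,X,W)$. The functions $m_t$ are unrestricted.

**Remark 4.2 (Interpretation).** Selection may depend on both the initial state and the dynamics, and treatment may change the dynamics. If every $Q$ is zero, we call $\mathcal Q$ *static*, and CAECB holds. Now take a two-state chain in which only the initial state depends on $W$ and the two rates sum to $\lambda(X)$. Then FCAECB holds with $f=e^{-\lambda}$.

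**Definition 4.3 (Angle).** Let $\sigma(\mathcal Q)$ be the set of $w\in\mathbb C$ such that
$$\inf\{\|(\lambda Q-w)f\|:\ Q\in\mathcal Q,\ \lambda>0,\ f\in\operatorname{dom}Q,\ \|f\|=1\}=0 .$$
This is a closed cone in $\{\operatorname{Re}w\le0\}$, invariant under conjugation. If $\mathcal Q$ is not static, its *angle* is
$$\vartheta=\min\{|\arg w|:\ 0\ne w\in\sigma(\mathcal Q)\}-\pi/2\ \in[0,\pi/2].$$

A small angle means that the confounder can oscillate many times before it forgets its initial state.

**Proposition 4.4.** If $\mathcal Q$ is not static, then $\sigma(\mathcal Q)\neq\{0\}$, so the angle is defined. For every $0<\phi<\vartheta$ there is $M<\infty$ such that $e^{zQ}$ is analytic and bounded by $M$ on $\Sigma_\phi$ for all $Q\in\mathcal Q$. Under Assumption 4.1, the bias then extends to a function $\omega_z(x)$ that is analytic on $\Sigma_\phi$, real for $z>0$, and bounded by $4M$.

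The proof is in Appendix B. Let $\mathcal Q_K$ be the family of all rate matrices on at most $K\ge2$ states.

**Proposition 4.5.**

(a) If $\mathcal Q\subseteq\mathcal Q_K$, then $\sigma(\mathcal Q)$ is the closure of the set of positive multiples of eigenvalues of members of $\mathcal Q$.

(b) The family $\mathcal Q_K$ has angle $\pi/K$. Moreover, $\sup\{\|e^{zQ}\|:Q\in\mathcal Q_K,\ |\arg z|\le\pi/K\}<\infty$.

The proof is in Appendix C. For example, reversible chains on at most $K$ states have real eigenvalues and hence angle $\pi/2$. The family of all finite chains has angle $0$.

We first state the results without covariates, and restore them in Theorem 5.6. Let
$$R_n(\mathcal Q)=\inf_{\hat\tau}\sup\mathbb E|\hat\tau-\tau|,\qquad 
\alpha(\vartheta,\rho)=\frac1\pi\arcsin\left(\rho^{\pi/(2\vartheta)}\right),$$
where the supremum is over all models satisfying Assumptions 3.1–3.5 and 4.1.

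**Theorem 4.6 (Classification).** Every family $\mathcal Q$ falls into exactly one of the following cases.

1. $\mathcal Q$ is static. Then $R_n(\mathcal Q)\asymp n^{-1/2}$, uniformly in $T$ and $H$.
2. $\mathcal Q$ has angle $\vartheta>0$. If $n\to\infty$, $T/H\to\rho\in(0,1)$ and $T/\log n\to\infty$, then
$$R_n(\mathcal Q)=n^{-\alpha(\vartheta,\rho)+o(1)} .$$
3. $\mathcal Q$ has angle $0$. Then $R_n(\mathcal Q)\ge1/20$ for all $n$, $T$ and $H\ge T+1$.

In particular, no family that lets the confounder move has an exponent above $\frac1\pi\arcsin\rho$. For finite chains we can also treat arbitrary durations and horizons.

**Theorem 4.7 (Horizon).** Let $\Lambda=(T/H)^{K/2}\min\{T,\log n\}$. For all $n,T,H$,
$$c\,e^{-4\Lambda}\le R_n(\mathcal Q_K)\le C e^{-c'\Lambda},$$
where $c$ is universal and $c',C$ depend only on $K$ and $p_0$. Hence $R_n(\mathcal Q_K)\to0$ if and only if
$$H=o\left(T\min\{T,\log n\}^{2/K}\right).$$

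The same arguments cover populations in equilibrium, such as a Gaussian autoregressive confounder with unit-specific positive persistence.

**Corollary 4.8 (Reversible equilibrium).** Modify Assumption 4.1 as follows. Let $W=(W_0,U_0)$. Given $W_0$, let $U$ be any stationary reversible Markov process with a strongly continuous $L^2$ semigroup. Let $g$ be measurable, bounded by $1$, and determined by $(a,W_0)$. Then conclusion 2 of Theorem 4.6 holds with $\vartheta=\pi/2$.

These three results are proved in Appendix F, from the bounds of the next section.

## 5 Long-term Causal Effect Estimation

### 5.1 Estimator

Fix a working angle $\phi\in(0,\pi/2]$ and put $\kappa=\pi/(2\phi)$. The map
$$q(z)=\frac{H^\kappa-z^\kappa}{H^\kappa+z^\kappa}$$
sends $\Sigma_\phi$ conformally onto the unit disc and sends $H$ to $0$. For $\beta\in\mathbb R^T$ and $\epsilon>0$, define
$$B(\beta)^2=1-2\sum_{t=1}^T\beta_t+\sum_{t,t'=1}^T\frac{\beta_t\beta_{t'}}{1-q(t)q(t')},\qquad 
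\Omega_\phi(\epsilon)=\min_\beta\{B(\beta)+\epsilon\|\beta\|_1\}. \tag{2}$$
The term $B(\beta)$ bounds the extrapolation error, and the penalty bounds the noise. The estimator has three steps.

- **S1.** Compute $\hat\Delta_H^O$ and $\hat\omega_1,\dots,\hat\omega_T$ from the sample means in each arm and source. Set the mean of an empty arm to $0$.
- **S2.** Solve the convex problem (2) with $\epsilon=n^{-1/2}$.
- **S3.** Return $\hat\tau_\phi=\hat\Delta_H^O+\sum_{t\le T}\beta_t\hat\omega_t$.

When the angle is unknown, we add a fourth step.

- **S4.** Let $N$ be the least power of two exceeding $\log n$, and let $\phi_j=j\pi/(2N)$. For $1\le j\le N$, let $I_j$ be the closed interval with center $\hat\tau_{\phi_j}$ and radius $\{\Omega_{\phi_j}(n^{-1/2})+n^{-1/2}\}\log n$. Let $I_{N+1}$ have center $\hat\Delta^O_H+\hat\omega_T$ and radius $2n^{-1/2}\log n$. Take the largest $j$ for which $I_1\cap\dots\cap I_j$ is nonempty. Let $\hat\tau$ be the midpoint of this intersection, truncated to $[-2,2]$.

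### 5.2 Convergence Rate Analyses

**Lemma 5.1.** For $\phi\in(0,\pi/2]$ and $\delta\in(0,1)$, there are $c,C$ depending only on $(\phi,\delta)$ such that, for all $T$, $H$ and $\epsilon>0$,
$$\Omega_\phi(\epsilon)\le C\max\{\epsilon,e^{-cT}\}^{2(1-\delta)^2\alpha(\phi,T/H)} .$$

**Theorem 5.2 (Upper bound).** Suppose that the bias extends analytically to $\Sigma_\phi$ and is bounded there by $M'$. Then, for every $\delta\in(0,1)$,
$$\mathbb E|\hat\tau_\phi-\tau|\le C\max\{n^{-1/2},e^{-cT}\}^{2(1-\delta)^2\alpha(\phi,T/H)},$$
where $c,C$ depend only on $(\phi,\delta,M',p_0)$.

Both proofs are in Appendix D.

**Theorem 5.3 (Lower bound).** Let $\mathcal Q$ have angle $\vartheta>0$, and put $r=(T/H)^{\pi/(2\vartheta)}$. With a universal constant $c$,
$$R_n(\mathcal Q)\ge c\max\left\{\frac{n^{-\alpha(\vartheta,T/H)}}{1+r\log n},\ \frac{16^{-rT}}{1+rT}\right\}.$$

The proof is in Appendix E. It builds two models from the given family that have opposite long-term effects, identical observational laws, and nearly identical experimental laws.

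**Theorem 5.4 (Adaptation).** The estimator $\hat\tau$ of step S4 does not depend on $\mathcal Q$. Its maximal risk is $O(n^{-1/2}\log n)$ in case 1 of Theorem 4.6, and $n^{-\alpha(\vartheta,\rho)+o(1)}$ in case 2.

The proof is in Appendix F. We now restore covariates $X\in[0,1]^d$ and fix an interior point $x_0$.

**Assumption 5.5 (Smoothness).** The density of $X$ in each source lies in $[p_0,1/p_0]$. The generator $Q$ and the state $u$ depend only on $(a,W)$. The following functions of $x$ have Hölder norm of order $s$ at most a fixed $L_0\ge1$:

- $m_t(a,x)$ for each $t$ and $a$;
- $\log\{\lambda(a,x,W)/\lambda(a,x_0,W)\}$ and $g$ (in the supremum norm), for each $(a,W)$;
- $\mathbb E[\varphi(W)\mid X=x,A=a,G]$ for each measurable $\varphi$ with $|\varphi|\le1$.

Finally, either $s>d/2$, or the law of $(X,A)$ in each source is given to the estimator.

**Theorem 5.6 (Heterogeneous effects).** In case 2 of Theorem 4.6, and under Assumption 5.5, the minimax mean absolute error for $\tau(x_0)$ is
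$$n^{-\min\{\alpha(\vartheta,\rho),\ s/(2s+d)\}+o(1)} .$$
It is of exact order $n^{-s/(2s+d)}$ if
$$\rho>\rho_*:=\left(\sin\frac{\pi s}{2s+d}\right)^{2\vartheta/\pi}.$$
This is also the minimax rate when the experiment itself records $Y$. If $\rho<\rho_*$, the short experiment is worse by a power of $n$.

The proof is in Appendix G. Smoothing in $x$ first and then extrapolating would give a bound with exponent $2\alpha\cdot s/(2s+d)$. We obtain the minimum of the two exponents by extrapolating each spatial scale with its own weights.

**Remark 5.7 (Choosing $T$ and $\mu$).** The exponent depends on the duration only through $T/(T+\mu)$. At a fixed value of this ratio, Theorems 5.2 and 5.3 show that order $\log n$ measurements are necessary and sufficient for a polynomial rate.

## 6 Numerical Illustration

The table evaluates our formulas for $\mathcal Q_K$. It involves no simulation. The ratio $2/3$ corresponds to the default design $T=6$, $\mu=3$ of [1].

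| | $K=2$ | $K=3$ | $K=4$ | $K=10$ |
|---|---|---|---|---|
| Exponent $\alpha$ at $\rho=1/2$ | 0.167 | 0.115 | 0.080 | 0.010 |
| Exponent $\alpha$ at $\rho=2/3$ | 0.232 | 0.183 | 0.147 | 0.042 |
| Exponent $\alpha$ at $\rho=0.9$ | 0.356 | 0.326 | 0.301 | 0.201 |
| Threshold $\rho_*$ at $s=1$, $d=4$ | 0.50 | 0.63 | 0.71 | 0.87 |

With a binary confounder, stopping halfway reduces the rate for the average effect from $n^{-1/2}$ to $n^{-1/6}$. For a Lipschitz effect of four covariates with a known design, any fixed fraction above one half loses nothing in rate.

## 7 Conclusion

We have determined the minimax exponent for long-term effects under every family of Markov confounding dynamics with free, unit-specific speeds. The exponent depends only on the angle of the family and on the fraction of the horizon that the experiment covers. One estimator attains it for all families. The results show how far an experiment can be extrapolated, and when running it longer would not improve the rate.

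## Appendix A. Limitations

The latent contribution to the outcome is assumed bounded and time-homogeneous. Our model therefore covers FCAECB factors $f\in(0,1]$, but not explosive or negative ones. Like [1, 4], we restrict only conditional means. The lower bounds use this freedom, so a specified joint law for the noise could permit faster rates. The same is true of known restrictions on the speeds. The exponents are exact, but we do not determine the factors $n^{o(1)}$.

## Appendix B. Proof of Proposition 4.4

Let $D=\{w\neq0:|\arg w|\le\psi\}$, with $\psi\le\pi$, be disjoint from $\sigma(\mathcal Q)$. The infimum in Definition 4.3 is continuous in $w$, so it has a positive minimum $c$ on the unit arc of $D$. Taking $\lambda=1/|w|$ gives
$$\|(w-Q)f\|\ge c|w|\,\|f\|\qquad(w\in D,\ Q\in\mathcal Q).$$
The resolvent set of $Q$ is open and contains $(0,\infty)$. It is also relatively closed in $D$, because the resolvent has norm at most $1/(c|w|)$ wherever it exists in $D$. By connectedness, $\|w(w-Q)^{-1}\|\le1/c$ on all of $D$.

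If $\sigma(\mathcal Q)=\{0\}$, take $\psi=\pi$. Then $w(w-Q)^{-1}$ is bounded and analytic on $\mathbb C\setminus\{0\}$, so it is constant. It converges strongly to the identity as $w\to+\infty$. Hence $Q=0$, and $\mathcal Q$ is static.

Otherwise, take $\psi=\pi/2+\phi'$ with $\phi<\phi'<\vartheta$. We use the following standard fact [16, Section II.4.a]. A generator satisfying $\|w(w-Q)^{-1}\|\le 1/c$ on $\Sigma_{\pi/2+\phi'}$ generates a semigroup analytic on $\Sigma_{\phi'}$, and its norm on $\Sigma_\phi$ is bounded in terms of $c,\phi,\phi'$ only. This gives $M$.

Finally, Assumptions 3.3–3.5 and 4.1 give
$$\mu_t^G(a,x)=m_t(a,x)+\mathbb E\left[(e^{t\lambda Q}g)(u)\mid X=x,A=a,G\right]. \tag{3}$$
The terms $m_t$ cancel in $\omega_t$. Each of the four remaining terms extends analytically to $\Sigma_\phi$ with bound $M$. ∎

## Appendix C. Proof of Proposition 4.5

Adding isolated states, we may assume that $Q$ has exactly $K$ states. Write
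$$R(w)=(w-Q)^{-1}=\frac{N(w)}{\det(w-Q)} .$$
By the matrix-forest theorem [19], every entry of the adjugate $N(w)$ is a polynomial with nonnegative coefficients.

**(a)** For $w>0$, the rows of $wR(w)$ sum to $1$. Hence, if $\nu_1,\dots,\nu_K$ are the eigenvalues,
$$|w|\sum_j|R_{ij}(w)|\le\frac{\det(|w|-Q)}{|\det(w-Q)|}\le\prod_{k}\frac{|w|+|\nu_k|}{|w-\nu_k|}.$$
If $\nu=0$, or if the angle between $w$ and $\nu$ is at least $\gamma$, then
$$|w-\nu|\ge\sin(\gamma/2)\,(|w|+|\nu|). \tag{4}$$
So on any ray outside the closed cone of eigenvalues, $\|wR(w)\|$ is bounded uniformly over $\mathcal Q$. That ray is therefore outside $\sigma(\mathcal Q)$. The reverse inclusion is immediate.

**(b)** Let $\mathcal C_K=\{w:|\arg w|\ge\pi/2+\pi/K\}\cup\{0\}$, a closed convex cone. By continuity, it suffices to prove the bounds when all off-diagonal rates are positive. Let $\varpi$ be the stationary law.

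*Step 1: diagonal entries of the resolvent.* In $L^2(\varpi)$,
$$\langle Qf,f\rangle=\sum_{i\ne j}\varpi_iQ_{ij}(f_j-f_i)\bar f_i .$$
The flow $\varpi_iQ_{ij}$ is a circulation, so it is a nonnegative combination of directed cycles of lengths $\ell\le K$. On one such cycle, the discrete Fourier transform turns the sum into $\sum_k(e^{2\pi \mathrm ik/\ell}-1)|\hat f_k|^2$, which lies in $\mathcal C_\ell\subseteq\mathcal C_K$. So the numerical range of $Q$ lies in $\mathcal C_K$. It follows that the eigenvalues lie in $\mathcal C_K$ and that
$$|R_{jj}(w)|\le1/\operatorname{dist}(w,\mathcal C_K).$$
The directed $K$-cycle has the eigenvalue $e^{2\pi \mathrm i/K}-1$ on the boundary of $\mathcal C_K$. By (a), the angle is $\pi/K$.

For $K=2$, we have $e^{zQ}=\Pi+e^{-\lambda z}(I-\Pi)$ with $\Pi$ stochastic and $\lambda>0$. Its norm is at most $3$ when $\operatorname{Re}z\ge0$. Assume from now on that $K\ge3$.

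*Step 2: off-diagonal entries.* Let $Q^{(j)}$ be $Q$ with row and column $j$ deleted, so that $N_{jj}(w)=\det(w-Q^{(j)})$. It has a Perron eigenvalue $\nu_0\le0$ with a positive eigenvector $v$. The matrix
$$\operatorname{diag}(v)^{-1}(Q^{(j)}-\nu_0)\operatorname{diag}(v)$$
is a generator on $K-1$ states. By Step 1, the zeros of $N_{jj}$ lie in $\nu_0+\mathcal C_{K-1}\subseteq\mathcal C_{K-1}$.

For $w>0$, stopping the chain when it first hits $j$ gives $R_{ij}(w)\le R_{jj}(w)$. Hence, for complex $w$,
$$|N_{ij}(w)|\le N_{ij}(|w|)\le N_{jj}(|w|).$$
For $w\notin\mathcal C_K$, apply (4) with $\gamma=\pi/(K-1)-\pi/K$ to each zero of $N_{jj}$. This gives
$$|R_{ij}(w)|\le\frac{N_{jj}(|w|)}{|N_{jj}(w)|}\,|R_{jj}(w)|\le\frac{\sin(\gamma/2)^{1-K}}{\operatorname{dist}(w,\mathcal C_K)} . \tag{5}$$

*Step 3: the exponential.* The Kreiss matrix theorem [20, Section 18] states that a $K\times K$ matrix $Z$ satisfies
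$$\sup_{t\ge0}\|e^{tZ}\|_2\le eK\sup_{\operatorname{Re}w>0}(\operatorname{Re}w)\,\|(w-Z)^{-1}\|_2 .$$
Take $Z=e^{\mathrm i\psi}Q$ with $|\psi|\le\pi/K$. The cone $e^{\mathrm i\psi}\mathcal C_K$ lies in the closed left half-plane. So (5) bounds the right side by a constant depending only on $K$. ∎

## Appendix D. Proofs of Lemma 5.1 and Theorem 5.2

Write $r=(T/H)^\kappa$ and $\alpha=\frac1\pi\arcsin r$. Note that $r/\pi\le\alpha\le r/2$.

The Hardy space $\mathcal H^2$ of the disc has reproducing kernel $1/(1-q\bar q')$. Thus $B(\beta)$ is the norm of the functional $F\mapsto F(0)-\sum_t\beta_tF(q(t))$. Since $\|F\|_{\mathcal H^2}\le\sup|F|$, every bounded analytic function $f$ on $\Sigma_\phi$ satisfies
$$\Big|f(H)-\sum_t\beta_tf(t)\Big|\le B(\beta)\sup_{\Sigma_\phi}|f| . \tag{6}$$
The norm $B(\beta)$ is attained by a function with real coefficients. The minimax theorem, applied on the weakly compact unit ball of such functions, gives
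$$\Omega_\phi(\epsilon)=\max\{F(0):\ \|F\|_{\mathcal H^2}\le1,\ |F(q(t))|\le\epsilon\text{ for }t=1,\dots,T\}. \tag{7}$$

**Proof of Lemma 5.1.** Put $b=\frac12\delta T\sin(\phi/2)$, and define $c$ by $2cT=e^{-1/\delta}b$. The function $\Omega_\phi$ is nondecreasing and at most $1$. So we may assume that $L=\log(1/\epsilon)$ lies in $[1,cT]$. Let $F$ be feasible in (7), with real coefficients, and put $f=F\circ q$.

*Step 1: from the grid to an interval.* A disc of radius $b$ centered in $[\delta T/2,T]$ lies in
$$\{z:\ |\arg z|\le\phi/2,\ \delta T/8\le|z|\le2T\}.$$
On this set, with $w=(z/H)^\kappa$, we have $1-|q|^2=4\operatorname{Re}w/|1+w|^2\ge r/C$. Hence $|f|\le(1-|q|^2)^{-1/2}\le Cr^{-1/2}$ there.

Let $m=\lceil\delta L\rceil$, so that $m\le2L\le e^{-1/\delta}b$. Cauchy's estimate gives, on $[\delta T/2,T]$,
$$|f^{(m)}|\le Cr^{-1/2}(m/b)^m\le Cr^{-1/2}\epsilon .$$
For real $t\in[\delta T,T]$, interpolate $f$ at the integers $\lceil t\rceil-j$, $1\le j\le m$. They lie in $[\delta T/2,T]$, and the $j$th is at distance at most $j$ from $t$. So the $j$th Lagrange coefficient has modulus at most $\binom mj$, and the interpolation remainder is at most $\sup|f^{(m)}|$. Therefore, on $[\delta T,T]$,
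$$|f|\le2^m\epsilon+Cr^{-1/2}\epsilon\le\epsilon_1:=C'r^{-1/2}\epsilon^{1-\delta}.$$

*Step 2: from the interval to the horizon.* We claim that
$$|F(0)|\le e\,\epsilon_1^{2(1-\delta)\alpha}. \tag{8}$$
This is trivial if $\epsilon_1\ge1$, so assume that $\epsilon_1<1$. Regard $F$ as a function of $w=(z/H)^\kappa$ in the right half-plane. The horizon is $w=1$. Since $\kappa\ge1$, Step 1 gives $|F|\le\epsilon_1$ on $[\delta r,r]$.

Let $V$ be the Poisson integral of the boundary values of $|F|^2$. Then $\log|F|\le|F|^2\le V$, and $V\le1$ at $w=1$. For $p>0$, define
$$h_p(w)=\tfrac2\pi\operatorname{Re}\arcsin(p/w).$$
This function takes values in $[0,1]$ and is harmonic off $(0,p]$. It equals $1$ on $(0,p]$ and $0$ on the imaginary axis.

The function
$$\log|F|-V-(h_r-h_{\delta r})\log\epsilon_1$$
is subharmonic and bounded above on the half-plane with $(0,r]$ removed. Its upper limit is at most $0$ at every boundary point other than $0$ and $\infty$. By the extended maximum principle [10, Theorem 3.6.9], which allows finitely many exceptional boundary points, it is at most $0$ at $w=1$. Convexity of $\arcsin$ gives $h_r(1)-h_{\delta r}(1)\ge2(1-\delta)\alpha$. This proves (8).

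Since $r^{-\alpha}\le r^{-r/2}\le2$, the lemma follows from (7) and (8). ∎

**Proof of Theorem 5.2.** By Assumptions 3.1 and 3.2, each arm mean has expected absolute error at most $Cn^{-1/2}$. By (1) and (6),
$$\mathbb E|\hat\tau_\phi-\tau|\le M'B(\beta)+Cn^{-1/2}(1+\|\beta\|_1)\le C\{\Omega_\phi(n^{-1/2})+n^{-1/2}\}.$$
Apply Lemma 5.1, whose exponent is at most $1$. ∎

## Appendix E. Proof of Theorem 5.3

Let $\mathcal Y\subset\mathbb R^{\mathcal T}$ be the closed convex hull of the sequences $t\mapsto(e^{t\lambda Q}g)(u)$ allowed by Assumption 4.1. It is symmetric about $0$. Put $\epsilon_n=1/(2\pi\sqrt n)$. We first turn elements of $\mathcal Y$ into lower bounds, and then show that $\mathcal Y$ is large.

**Lemma E.1.** If $y\in\mathcal Y$ and $|y(t)|<\epsilon_n$ for $t=1,\dots,T$, then $R_n(\mathcal Q)\ge|y(H)|/20$.

*Proof.* By approximation, assume that $y(t)=\sum_ip_i(e^{t\lambda_iQ_i}g_i)(u_i)$ is a finite convex combination. Draw an index $I$ with probabilities $p_i$. Run $U$ from $u_I$ with generator $\lambda_IQ_I$, and put $V_t=g_I(U_t)$. Then $\mathbb EV_t=y(t)$.

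We define one model for each sign $\iota\in\{\pm1\}$. Independently of $(I,U)$ and of each other, draw:

- a copy $V'$ of $V$, with its own index;
- a uniform sign $\xi$;
- a sign $\xi'$ with mean $\iota/2$;
- a variable $Z$ with density $\cos^2(\pi z/2)$ on $[-1,1]$.

Put $\tilde y(t)=y(t)/\epsilon_n$ for $t\le T$ and $\tilde y(H)=0$. In both sources, set $W=(I,\xi)$, $S_t(0)=0$, and
$$5S_t(1)=\xi(V_t-V'_t)+(\xi-\xi')\,y(t)+Z\,\tilde y(t).$$
Assign treatment with probability $1/2$ in the experiment and $1/2+\iota\xi/4$ in the observational source.

*The models are admissible.* We have $|S_t(1)|\le1$, $P(A=1\mid G)=1/2$, and
$$\mathbb E[S_t(1)\mid W,U]=\xi g_I(U_t)/5-\iota\,y(t)/10 .$$
So all assumptions hold, with $g=\xi g_I/5$ and $m_t(1)=-\iota y(t)/10$. The effect is $\tau=-\iota y(H)/10$.

*The observational laws coincide.* The process $V-V'$ is symmetric. Hence $D=\xi(V-V')$ is independent of $(\xi,\xi',Z,A)$, and its law does not depend on $\iota$. Among treated observational units, $\xi$ has mean $\iota/2$, as does $\xi'$. So under either model, $\xi-\xi'$ takes each of the values $\pm2$ with probability $3/16$ and is otherwise $0$. It is also independent of $Z$. The observational law therefore does not depend on $\iota$.

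*The experimental laws are close.* An experimental record is a fixed function of the three independent variables $A$, $D$ and $Z+\epsilon_n(\xi-\xi')$. Only the last has a law that depends on $\iota$, and changing $\iota$ amounts to replacing $\xi'$ by $-\xi'$.

Define the squared Hellinger distance as $\int(\sqrt p-\sqrt{p'})^2$. Between $Z$ and its shift by $h$, it is at most
$$h^2\int_{-1}^1\Big(\frac{d}{dz}\cos\frac{\pi z}2\Big)^2dz=\frac{\pi^2h^2}4 .$$
By joint convexity, the squared distance between the two laws of one record is at most $\pi^2\epsilon_n^2$. So the total variation distance between the two laws of the entire data set is at most $\pi\epsilon_n\sqrt n=1/2$.

The two effects differ by $|y(H)|/5$. Le Cam's two-point bound gives risk at least $\frac12\cdot\frac{|y(H)|}5\cdot\frac12$. ∎

**Lemma E.2.** If $w\in\sigma(\mathcal Q)$ and $b\in\mathbb C$ with $|b|\le1$, then $t\mapsto\operatorname{Re}(be^{wt})$ belongs to $\mathcal Y$.

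*Proof.* Choose $\lambda$, $Q$ and $f$ with $\|f\|=1$ and $\|(\lambda Q-w)f\|\le\delta$. Multiplying $f$ by a phase, assume that $f(u)=1$ at some state $u$. Since $\operatorname{Re}w\le0$, Duhamel's formula gives $\|e^{t\lambda Q}f-e^{wt}f\|\le t\delta$. Take $g=\operatorname{Re}(bf)$, evaluate at $u$, and let $\delta\to0$. ∎

For the rest of this appendix, let $\kappa=\pi/(2\vartheta)\ge1$ and $v(z)=(H/z)^\kappa$.

**Lemma E.3.** Let $0<\eta\le1/2$. Let $\Psi$ be analytic near the half-plane $\{\operatorname{Re}v\ge-\eta\}$, real at its real points, and bounded by $1$ on it. Put
$$y(z)=\Psi(v(z))\,\frac{v(z)}{(1+v(z))^3}.$$
Then $c_0\eta\,y\in\mathcal Y$ for a universal constant $c_0\in(0,1]$.

*Proof.* For $p>0$, put $\delta(p)=\eta/(1+p)$. Let $\Gamma$ be the curve
$$z(p)=Hp^{-1/\kappa}\exp\{\mathrm i(\pi/2+\delta(p))/\kappa\},\qquad 0<p<\infty,$$
which runs from $\infty$ to $0$. Consider the region between $\Gamma$ and its conjugate that contains the positive axis. There $|\arg v|\le\pi/2+\delta(|v|)$. Hence $\operatorname{Re}v\ge-\eta$ and $|y|\le C|v|/(1+|v|)^3$, with $C$ universal. In particular, $y$ vanishes at $0$ and at $\infty$. Cauchy's formula and conjugate symmetry give, for $t>0$,
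$$y(t)=\operatorname{Re}\frac1{\pi \mathrm i}\int_\Gamma\frac{y(z)}{z-t}\,dz .$$

Let $w_0=e^{-\mathrm i(\pi/2+\vartheta)}$, which lies in $\sigma(\mathcal Q)$. On $\Gamma$ we have $\operatorname{Re}(w_0z)=|z|\sin(\delta(p)/\kappa)>0$, while $\operatorname{Re}(w_0t)\le0$. Therefore
$$\frac1{z-t}=w_0\int_0^\infty e^{-\ell w_0(z-t)}\,d\ell .$$
Substituting, we obtain
$$y(t)=\operatorname{Re}\int_0^\infty e^{\ell w_0t}k(\ell)\,d\ell,\qquad k(\ell)=\frac{w_0}{\pi \mathrm i}\int_\Gamma y(z)e^{-\ell w_0z}\,dz .$$
On $\Gamma$ we have $|dz|/|z|\le2\,dp/(\kappa p)$ and $\sin(\delta/\kappa)\ge\delta/(2\kappa)$. Hence
$$\int_0^\infty|k(\ell)|\,d\ell\le\frac1\pi\int_\Gamma\frac{|y(z)|\,|dz|}{|z|\sin(\delta/\kappa)}\le\frac C\eta\int_0^\infty\frac{dp}{(1+p)^2}=\frac C\eta .$$
This bound also justifies the exchange of integrals. The claim follows from Lemma E.2, since $\mathcal Y$ is closed and convex and contains $0$. ∎

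**Proof of Theorem 5.3.** We apply Lemmas E.3 and E.1 with two choices of $\Psi$. Write $\alpha=\frac1\pi\arcsin r$. For $t>0$ we have $|y(t)|\le|\Psi(v(t))|$, and $y(H)=\Psi(1)/8$.

*The bound in $n$.* Put $L=\log(1/\epsilon_n)$, $\eta=1/(2+rL)$, and
$$\Psi(v)=e^{-L-1}\cosh\Big(\frac{2L}\pi\arccos(rv)\Big).$$
The function $\arccos$ only changes sign across $(1,\infty)$. So $\Psi$ is analytic off $(-\infty,-1/r]$.

Write $\arccos(rv)=\theta_1+\mathrm i\theta_2$ with $\theta_1\in[0,\pi]$. If $\operatorname{Re}v\ge-\eta$, then $\cos\theta_1\cosh\theta_2\ge-r\eta$, so $\cos\theta_1\ge-r\eta$. This gives $\theta_1\le\frac\pi2(1+r\eta)$, and hence $|\Psi|\le e^{Lr\eta-1}\le1$.

For $t\le T$ we have $rv(t)\ge1$, so the arccosine is imaginary and $|\Psi(v(t))|\le\epsilon_n/e$. At the horizon,
$$\Psi(1)\ge\frac{e^{-2\alpha L}}{2e}\ge c\,n^{-\alpha}.$$
Since $\eta\ge c/(1+r\log n)$, the first bound follows.

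*The bound in $T$.* Put $x_t=(t/H)^\kappa$, $\eta=1/(2+rT)$, and
$$\Psi(v)=e^{-3}\prod_{t=1}^T\frac{1-x_tv}{1+x_tv}.$$
On $\{\operatorname{Re}v\ge-\eta\}$, the $t$th factor has modulus at most $(1+x_t\eta)/(1-x_t\eta)\le e^{3x_t\eta}$. Since $\sum_tx_t\le rT$, we get $|\Psi|\le1$. Also $\Psi(v(t))=0$ for $t=1,\dots,T$.

Put $\gamma=r(T+1)/T$. Because $r\le T/(T+1)$, we have $\gamma\le\min\{1,2r\}$. Moreover $x_t\le\gamma t/(T+1)$. The function $\log\frac{1+x}{1-x}$ is increasing and convex on $[0,1)$ and vanishes at $0$. Therefore
$$\sum_{t}\log\frac{1+x_t}{1-x_t}\le\gamma\sum_t\log\frac{T+1+t}{T+1-t}=\gamma\log\binom{2T+1}{T}\le 2rT\log4 .$$
So $\Psi(1)\ge e^{-3}16^{-rT}$, and the second bound follows. ∎

## Appendix F. Proofs of Theorems 4.6, 4.7, 5.4 and Corollary 4.8

**Theorem 4.6.** In case 1, (3) gives $\omega_H=\omega_T$. So $\hat\Delta^O_H+\hat\omega_T$ has risk $O(n^{-1/2})$. For the lower bound, apply Lemma E.1 to the constant sequence $y=\epsilon_n/2$.

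In case 2, the lower bound is Theorem 5.3. For the upper bound, fix $\phi<\vartheta$ and $\delta\in(0,1)$, and apply Proposition 4.4 and Theorem 5.2. Since $T/\log n\to\infty$, eventually $e^{-cT}\le n^{-1/2}$. Hence
$$\limsup\frac{\log R_n}{\log n}\le-(1-\delta)^2\alpha(\phi,\rho).$$
Now let $\phi\uparrow\vartheta$ and $\delta\downarrow0$.

In case 3, $\sigma(\mathcal Q)$ contains the imaginary axis. Consider
$$y(t)=\Big(1-\frac{|t-H|}\mu\Big)_+=\int_{\mathbb R}\operatorname{Re}\big(e^{-\mathrm i\ell H}e^{\mathrm i\ell t}\big)\,\frac{1-\cos\mu\ell}{\pi\mu\ell^2}\,d\ell .$$
The weight is a probability density, so $y\in\mathcal Y$ by Lemma E.2. This sequence vanishes for $t\le T$ and equals $1$ at $H$. Apply Lemma E.1. ∎

**Theorem 4.7.** Here $r=(T/H)^{K/2}$ and $r/\pi\le\alpha\le r/2$. Using $1+x\le e^x$, Theorem 5.3 gives $R_n\ge c\max\{e^{-4r\log n},e^{-4rT}\}$. By Proposition 4.5(b) and (3), Theorem 5.2 applies with $\phi=\pi/K$ itself. Taking $\delta=1/2$ gives the upper bound. So $R_n\to0$ if and only if $\Lambda\to\infty$, which is the stated condition on $H$. ∎

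**Corollary 4.8.** Let $P_t$ be the semigroup given $W_0$. The last term of (3) equals $\mathbb E[h\,P_tg(U_0)]$, where
$$h=\frac{P(A=a\mid W,G)}{P(A=a\mid G)}\le\frac1{p_0}.$$
By the spectral theorem, $P_z$ is an analytic family of contractions on $L^2$ of the stationary law for $\operatorname{Re}z>0$. So the bias is analytic and bounded by $4/p_0$ on $\Sigma_{\pi/2}$, and Theorem 5.2 applies.

When $\vartheta=\pi/2$, Lemma E.3 uses only mixtures of the sequences $\pm e^{-\ell t}$. Realize these in Lemma E.1 by symmetric chains on $\{\pm1\}$ started at $1$, with $g_i(u)=\pm u$. Given $W_0=I$, the process $\xi U_t$ is stationary and reversible with initial state $\xi$, and $\xi g_I(U_t)=g_I(\xi U_t)$. So both models satisfy the modified assumption, and the lower bound holds. ∎

**Theorem 5.4.** Each center in step S4 has the form $\hat\Delta^O_H+\sum_t\beta_t\hat\omega_t$ with deterministic $\beta$. It is a signed sum of four arm means of variables bounded by $1+\|\beta\|_1$. Apply Hoeffding's inequality to the arm sizes, and then to the means conditionally on the treatments. With probability $1-O(1/n)$, every center is within $n^{-1/2}(1+\|\beta\|_1)\log n$ of its population value. We work on this event. Its complement adds $O(1/n)$ to the risk.

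In case 2, fix $\phi\in(0,\vartheta)$ that is a dyadic rational multiple of $\pi/2$. For large $n$, it equals $\phi_{j^*}$ for some $j^*$, and the bound $4M$ of Proposition 4.4 is at most $\log n$. By (6), $\tau\in I_j$ for every $j\le j^*$. So the selected intersection lies in $I_{j^*}$, and $|\hat\tau-\tau|$ is at most the length of $I_{j^*}$. Apply Lemma 5.1, then let $\phi\uparrow\vartheta$ and $\delta\downarrow0$.

In case 1, the bias is constant in time and bounded by $4$. For large $n$, all $N+1$ intervals therefore contain $\tau$, and the error is at most the length of $I_{N+1}$. ∎

## Appendix G. Proof of Theorem 5.6

Write $\alpha=\alpha(\vartheta,\rho)$. The condition $\rho>\rho_*$ is equivalent to $\alpha>s/(2s+d)$.

**Lower bounds.** Add an independent uniform $X$ to the models of Appendix E. They satisfy Assumption 5.5 and give the bound $n^{-\alpha+o(1)}$.

For the other bound, let $h=n^{-1/(2s+d)}$ and $b(x)=ch^s\varphi((x-x_0)/h)$, where $\varphi$ is a smooth compactly supported function with $\varphi(0)=1$. Take $X$ uniform and $W=\xi$. Keep $\xi'$, $Z$, $S_t(0)$ and the treatment assignments as in Lemma E.1, and set
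$$5S_t(1)=(\xi-\xi')\,b(X)+Z\qquad(t\in\mathcal T).$$
For small $c$, all assumptions hold with $g\equiv\xi b(X)/5$ and $m_t(1,x)=-\iota b(x)/10$.

As before, the two observational laws coincide. The squared Hellinger distance for one experimental record is at most $\pi^2\,\mathbb Eb(X)^2\le1/(4n)$, even if that record includes $Y$. So the risk is at least $b(x_0)/20\asymp n^{-s/(2s+d)}$, for both the short and the full-length experiment.

**Upper bound.** Fix $\alpha'\in(0,\alpha)$ with $\alpha'\ne s/(2s+d)$. By Lemma 5.1, we can choose $\phi<\vartheta$ such that, for large $n$,
$$\Omega_\phi(\epsilon)\le C\epsilon^{2\alpha'}\qquad(n^{-1/2}\le\epsilon\le1). \tag{9}$$

*Step 1: smoothness at complex times.* Choose $\phi'\in(\phi,\vartheta)$. For $z\in\Sigma_\phi$, the map $\ell\mapsto\exp(ze^\ell Q)$ is analytic and uniformly bounded on the strip $|\operatorname{Im}\ell|<\phi'-\phi$. So each of its derivatives is uniformly bounded on the real line.

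By Assumption 5.5, the function $x\mapsto(e^{z\lambda Q}g)(u)$ then has a Taylor expansion about any $x'$ with bounded coefficients and remainder $O(\|x-x'\|^s)$, uniformly in $z$ and $W$. Integrate this expansion against the law of $W$ given $(X=x,A=a,G)$, and expand the integral of each coefficient about $x'$. It follows that $\omega_z(\cdot)$ and $\mu_t^G(a,\cdot)$ agree with polynomials of degree less than $s$ up to $O(\|x-x'\|^s)$. This holds uniformly in $x'$, $z\in\Sigma_\phi$ and $t\in\mathcal T$.

*Step 2: linear functionals.* We claim that for any fixed $k\in L^2[0,1]^d$ and any observed pair $(t,G)$, the integral $\int k\,\Delta_t^G$ can be estimated with expected absolute error at most $C\|k\|_2/\sqrt n$. We use $n$ records from source $G$.

If the density $p_G(x,a)$ of $(X,A)$ is known, take the average of $k(X)(2A-1)S_t/p_G(X,A)$.

Otherwise $s>d/2$. Partition the domain into cubes of side $b=1/\lceil n^{1/(2s)}\rceil$. In each cube and arm, fit a polynomial of degree less than $s$ by least squares. The quantity $nb^d$ grows like a power of $n$. By Bernstein's inequality, outside an event of probability $O(1/n)$, all Gram matrices of the rescaled monomials have eigenvalues of order $nb^d$. Return $0$ on the exceptional event.

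Given the design outside that event, the fits are independent across cubes. They have pointwise bias $O(b^s)=O(n^{-1/2})$ and pointwise variance $O(1/(nb^d))$. Their integral against $k$ therefore has bias $O(\|k\|_2/\sqrt n)$ and variance at most
$$\frac C{nb^d}\sum_{\text{cubes}}\Big(\int_{\text{cube}}|k|\Big)^2\le\frac{C\|k\|_2^2}n .$$
This proves the claim.

*Step 3: extrapolation by scale.* Let $\chi$ be a bounded kernel with integral $1$ whose moments of positive order less than $s$ vanish. Take its support in a small ball, so that each $\chi_j(x)=2^{jd}\chi(2^j(x-x_0))$, $j\ge0$, is supported in $[0,1]^d$. Put $k_0=\chi_0$ and $k_j=\chi_j-\chi_{j-1}$. Let
$$\epsilon^{(j)}=2^{j(s+d/2)}n^{-1/2},$$
and let $J$ be the largest $j$ with $\epsilon^{(j)}\le1$. Then $2^{-Js}\asymp n^{-s/(2s+d)}$.

By Step 1, $f_j(z)=\int k_j(x)\,\omega_z(x)\,dx$ is analytic and bounded by $C2^{-js}$ on $\Sigma_\phi$. By (1) and Step 1,
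$$\tau(x_0)=\int\chi_J\,\Delta_H^O+\sum_{j=0}^Jf_j(H)+O(2^{-Js}).$$
By Step 2, we can estimate the first term with error $O(2^{-Js})$. We can also estimate each $f_j(t)$, $t\le T$, with error at most $C2^{jd/2}n^{-1/2}=C2^{-js}\epsilon^{(j)}$.

Estimate $f_j(H)$ by combining these estimates with the weights that solve (2) at $\epsilon=\epsilon^{(j)}$. By (6) and (9), the expected error at scale $j$ is at most
$$C2^{-js}\,\Omega_\phi(\epsilon^{(j)})\le C\,n^{-\alpha'}\,2^{j\{\alpha'(2s+d)-s\}} .$$
These bounds form a geometric sequence with ratio different from $1$. Its first term is $Cn^{-\alpha'}$ and its last is $O(2^{-Js})$. So the total risk is
$$O\left(n^{-\alpha'}+n^{-s/(2s+d)}\right).$$

Letting $\alpha'\uparrow\alpha$ gives the stated exponent. If $\alpha>s/(2s+d)$, choose $\alpha'$ between the two to obtain $O(n^{-s/(2s+d)})$. Finally, when the experiment records $Y$, estimating $\int\chi_J\Delta_H^E$ by Step 2 attains this same rate. ∎
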